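# Ford circles and the stability of asynchrony in sparsely connected pulse-coupled oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the asynchronous state in the population model of sparsely connected oscillators with excitatory phase response $b+ag(\phi)$, $g'>0$, and $1\le m<1/b$ connections per oscillator. We determine its stability to leading order as $a\downarrow0$. In suitable coordinates, the unstable region is a union of Ford discs with explicit diameters, one at every rational $b$. Stability therefore depends on the arithmetic of the pulse size. When an explicit size constant of the discs is below one, stability is lost and regained infinitely often as $a\downarrow0$ for almost every $b$. For small $a$ these changes are supercritical Andronov-Hopf bifurcations, which create stable fast oscillations. For $g(\phi)=\phi$, the disc picture also holds, with closed-form constants, as $m\to\infty$ with $mb\to\beta\in(0,1)$ and $a=O(b^2)$. In this limit the instability at the firing frequency sets in at $a\sim2\pi^2b^2$, and for $\beta>1-3/(2\pi^2)$ the discs leave no stable parameters.

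---

Pulse-coupled oscillators with a concave charging curve are the standard example of a population that synchronizes itself [1,2]. Under all-to-all coupling, the outcome is decided by the slope of the phase response curve (PRC). In the evolution equation for the phase density [3], a decreasing excitatory PRC stabilizes the asynchronous state, and an increasing one, however flat, destabilizes it [4,5]. When an oscillator hears only a few others, its input is a train of finite random kicks and the equation becomes non-local [6]. For excitable neurons, stability in such an equation has been proved at weak coupling [7]. Rothkegel and Lehnertz [8] formulated the equation for oscillators and characterized its stationary solutions. Their numerical results suggest that sparseness protects asynchrony against a slightly increasing PRC, up to a curve of supercritical Andronov-Hopf bifurcations (AHBs). Numerical spectra of inhibitory networks show, on the other hand, that finite kicks can leave many modes weakly damped [9]. An AHB has been proved for neurons with stochastic firing [10], whereas for a hard threshold the emerging cycles are commonly found numerically (e.g., [9,11]). For the model of [8] with a slightly increasing PRC, we know of no proof of either stability or instability.

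In this Letter, we solve this stability problem to leading order in the slope, for excitatory coupling. The region that appeared stable contains infinitely many unstable domains, arranged like the circles that Ford attached to the fractions [12]. Instabilities of higher harmonics are known in weakly noisy networks with delays [13,14]. It is also known that the zeros of exponential polynomials depend on the arithmetic of the exponents [15], and that continued fractions govern their approach to the critical line [16]. That mechanism operates here when the PRC is constant. We show that a small slope adds a gain and a loss that balance it exactly at the scale of Dirichlet's approximation theorem.

In the model of [8], phases in $[0,1)$ grow with unit speed, and an oscillator that reaches or passes $1$ fires and restarts at $0$. Excitations arrive at a Poisson rate $\lambda(t)$ equal to $m\ge1$ times the firing rate. Each moves $\phi$ to $R(\phi)=\phi+\Delta(\phi)$. We assume that $\Delta$ is smooth, with $\Delta>0$, $\Delta'\ge0$ and $m\max\Delta<1$. The phase density obeys

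$$\partial_t\rho+\partial_\phi\rho=\lambda\left[(\rho/R')\circ R^{-1}-\rho\right],\tag{1}$$

$$m\rho(0,t)=\lambda(t)=\frac{m\rho(1,t)}{1-m\int_{R^{-1}(1)}^1\rho\,d\phi},\qquad\int_0^1\rho\,d\phi=1.\tag{2}$$

Terms composed with $R^{-1}$ are zero for $\phi<R(0)$. Solutions are bounded and are understood along characteristics. There is a unique stationary solution $(\rho_0,\lambda_0)$, the asynchronous state ([8]; a short proof is included below).

Its stability is encoded in the cycles of a single oscillator that end by drifting through the threshold. Such a cycle has $n\ge0$ excitations, received at phases in

$$\Sigma_n=\{0<\phi_1,\ R(\phi_j)<\phi_{j+1}\ (j<n),\ R(\phi_n)<1\},$$

where $\Sigma_0$ is a point of unit mass. The duration of the cycle and the time from its $j$th excitation to its end are

$$\Theta=1-\sum_i\Delta(\phi_i),\qquad s_j=1-\phi_j-\sum_{i\ge j}\Delta(\phi_i).$$

Let $\langle\cdot\rangle$ be the expectation on the disjoint union of the $\Sigma_n$ with density proportional to $\lambda_0^ne^{-\lambda_0\Theta}$. Put $P=\prod_jR'(\phi_j)$ and $w_j=\Delta'(\phi_j)\prod_{i>j}R'(\phi_i)$, so that $\sum_jw_j=P-1$. Define

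$$\chi(z)=\Big\langle1-Pe^{-z\Theta}+\sum_jw_je^{-zs_j}\Big\rangle,\qquad\sigma=\sup\{\operatorname{Re}z:\chi(z)=0,\ z\ne0\}.\tag{3}$$

The sign of $\sigma$ decides stability for the full non-linear equation.

**Proposition.** *Let $\Delta'>0$. If $\sigma<0$, every solution that starts sufficiently close to $\rho_0$ in $L^\infty$ exists for all $t\ge0$ and converges to $\rho_0$ exponentially. If $\sigma>0$, then $\rho_0$ is unstable: a non-stationary solution tends to it as $t\to-\infty$.*

---

We turn to PRCs of the form

$$\Delta(\phi)=b+ag(\phi),\qquad g'>0\text{ on }[0,1],\qquad0<b<1/m,$$

with small $a>0$. The function $g$ may also depend smoothly on $a\ge0$ and $b$. The choice $g(\phi)=\phi$ is the PRC of [8]. Peskin's leaky integrator, with charging curve proportional to $1-e^{-\varepsilon\phi}$, has $a=\varepsilon b$ and $g=\phi+O(a)$.

The following picture explains the result. If $a=0$ and $b=p/k$, an excitation maps a comb of $k$ equally spaced clusters into itself, so the random number of excitations does not smear the comb. A positive slope sharpens the comb at a rate of order $a$. The mismatch $kb-p$ and the spread of the kick sizes smear it at rates of order $(kb-p)^2$ and $(ka)^2$. By Dirichlet's theorem, for every $b$ there is a pair $(k,p)$ for which both losses are $O(a)$.

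To state the constants, put $G=\sum_jg(\phi_j)$ and, for any random variable $X$, write $\tilde X=X-\Theta\langle X\rangle/\langle\Theta\rangle$. With all quantities evaluated at $a=0$, let

$$A=2\pi^2\langle\tilde n^2\rangle,\qquad\gamma=\Big\langle\sum_jg'(\phi_j)\Big\rangle,\qquad\gamma_k=\Big\langle\sum_jg'(\phi_j)(1-\cos2\pi k\phi_j)\Big\rangle,$$

and define a complex number $\tau$ by

$$\operatorname{Re}\tau=\frac{\langle\tilde n\tilde G\rangle}{\langle\tilde n^2\rangle},\qquad|\tau|^2=\frac{\langle\tilde G^2\rangle}{\langle\tilde n^2\rangle},\qquad\operatorname{Im}\tau>0.$$

This is possible because $\tilde n$ is a non-zero function of $n$, while $\tilde G$ is not constant on $\Sigma_1$. The constants depend continuously on $b$. Moreover, $\gamma_k>0$, and $\gamma_k\to\gamma$ locally uniformly in $b$ by the Riemann-Lebesgue lemma.

**Theorem 1.** *Fix $m$ and $g$, and put $\zeta=b+\tau a$. As $a\downarrow0$, uniformly for $b$ in compact subsets of $(0,1/m)$,*

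$$\sigma=\frac1{\langle\Theta\rangle}\max_{k\ge1,\ p\in\mathbb Z}\left\{a\gamma_k-A|k\zeta-p|^2\right\}+o(a).\tag{4}$$

*If $g'\equiv1$ at $a=0$, every $\gamma_k$ in (4) may be replaced by $\gamma$.*

Set $h=\gamma/(A\operatorname{Im}\tau)$. The term $(k,p)$ in (4) is positive exactly when $\zeta$ lies in the disc of diameter $(\gamma_k/\gamma)h/k^2$ that touches the real axis from above at $p/k$. Ford's circles have diameters $1/k^2$, so $h$ measures the size of the discs relative to his packing.

**Corollary.** *Fix $m$ and $g$, and let $0<b<1/m$.*

*(i) If $b$ is rational, or if $h>2/\sqrt3$, then $\sigma>0$ for all sufficiently small $a>0$.*

*(ii) If $\liminf_{k\to\infty}k\operatorname{dist}(kb,\mathbb Z)>\gamma/[2A(|\tau|-|\operatorname{Re}\tau|)]$, then $\sigma<0$ for all sufficiently small $a>0$.*

*(iii) If $h<1$ and the continued fraction of $b$ has unbounded partial quotients, as it does for almost every $b$, then $\sigma$ changes sign infinitely often as $a\downarrow0$.*

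*(iv) If $h<1$ on a compact interval $J\subset(0,1/m)$, the measure of $\{b\in J:\sigma>0\}$ tends to $\frac3\pi\int_Jh\,db$ as $a\downarrow0$. The measure of $\{b\in J:\sigma<0\}$ tends to the remaining length of $J$.*

For many connections, the picture extends to the scale $a\asymp b^2$, and the constants take a closed form.

**Theorem 2.** *Let $g(\phi)=\phi$, $m\to\infty$, $mb\to\beta\in(0,1)$ and $0<a=O(b^2)$. Put $\ell=1-\beta$ and $\tau_\infty=\frac12+i\ell/\sqrt{12}$. Then*

$$\sigma=\frac m\ell\max_{k\ge1,\ p\in\mathbb Z}\left\{a-2\pi^2|k(b+\tau_\infty a)-p|^2\right\}+o(ma).\tag{5}$$

*The constants of Theorem 1 satisfy $A/\gamma\to2\pi^2$, $\tau\to\tau_\infty$ and $h\to\sqrt3/(\pi^2\ell)$.*

The pair $(k,p)=(1,0)$ describes an oscillation at the firing frequency, the type of instability discussed in [8]. It sets in at $a\sim2\pi^2b^2$. The other discs reach into the region below this curve. They belong to harmonics $k>m$, which a first-order upwind scheme damps strongly and a first-harmonic order parameter hardly registers. This may be why they were not seen in [8].

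These discs occupy a substantial part of parameter space. For $\beta<1-\sqrt3/\pi^2\approx0.82$, the unstable fraction $3h/\pi$ in (iv) tends to $3\sqrt3/(\pi^3\ell)$, which exceeds one sixth. For $\beta>1-3/(2\pi^2)\approx0.85$, the limit of $h$ exceeds $2/\sqrt3$. By (5) and the bound (13) below, asynchrony is then unstable throughout the range of Theorem 2. For $\beta<0.15$ and large $m$, the threshold in (ii) is below $1/\sqrt5$, so (ii) applies to every $b$ whose continued fraction ends in ones. The three behaviours (i)–(iii) then each occur on a dense set of pulse sizes.

The last theorem describes the states that replace asynchrony.

**Theorem 3.** *Fix $m$, $g$ and a compact set $J\subset(0,1/m)$. There are $a_0,\omega_0>0$ with the following property. Let $b\in J$, $0<a<a_0$ and $\sigma=0$. Suppose that the only non-zero imaginary zeros of $\chi$ are $\pm i\omega_c$, with $\omega_c>\omega_0$. Then, for all parameters sufficiently close to $(a,b)$ at which $\sigma>0$, equations (1) and (2) have an orbitally exponentially stable periodic solution with*

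$$\lambda(t)=\lambda_0\left[1+2\epsilon\cos\omega t+O(\epsilon^2)\right].$$

*Here $\epsilon^2\asymp\sigma$, and $\omega\to\omega_c$ as the parameters approach $(a,b)$. If $b$ is irrational and $h<1$, the hypotheses on the zeros hold at every sufficiently small $a$ with $\sigma=0$, and $\omega_c\to\infty$ as $a\downarrow0$.*

In summary, sparseness can stabilize asynchrony against a weakly increasing excitatory PRC, but whether it does so depends on how well the pulse size is approximated by fractions. The effect requires the full non-local equation, since a diffusion approximation replaces the damping factor $\operatorname{dist}(kb,\mathbb Z)^2$ by $(kb)^2$. Our results are local in phase space and concern the population equation for identical oscillators. They do not cover inhibition, finite networks or avalanches. Supercriticality is proved for high harmonics, and not for the pair $(1,0)$.

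---

The remainder of the Letter contains the proofs. We first reduce the model to an equation for $\lambda$ alone. Using the normalization for this purpose is a familiar device in renewal descriptions of populations [13].

*Proof of the Proposition.* Given a bounded function $\lambda$, let $f$ solve (1) with inflow $f(0,t)=\lambda(t)$. No oscillator needs more than one time unit to fire, so $f(\cdot,t)$ is determined by $\lambda$ on $[t-1,t]$. Put $F(\phi)=\int_0^\phi f$ and $c=1-F+F\circ R^{-1}$. Integrating (1) gives $\partial_tF=\lambda c-f$, and hence

$$(\partial_t+\partial_\phi+\lambda)c=(\lambda c-f\Delta'/R')\circ R^{-1},\qquad c(0,t)=1.$$

Let $\mathcal N,\mathcal B,\mathcal C$ be the values of $F,f,c$ at $\phi=1$, and let $\mathcal M=\dot{\mathcal N}=\lambda\mathcal C-\mathcal B$. As long as $\mathcal C>0$, the density $f/m$ solves (1) and (2) exactly when $\mathcal N\equiv m$.

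Iterate Duhamel's formula for $f$ and $c$, using the phases just before the jumps as integration variables. A jump then contributes a factor $\lambda$ to $f$, a factor $\lambda R'$ to $c$, and a factor $-\Delta'$ when $f$ feeds into $c$. With $W=\exp(-\int_{t-\Theta}^t\lambda)\prod_j\lambda(t-s_j)$, this yields the finite sums

$$\mathcal B=\sum_n\int_{\Sigma_n}W\lambda(t-\Theta),\qquad\mathcal C=\sum_n\int_{\Sigma_n}W\Big[P-\sum_jw_j\frac{\lambda(t-\Theta)}{\lambda(t-s_j)}\Big].$$

Each denominator cancels a factor of $W$. Therefore

$$\mathcal M=\sum_n\int_{\Sigma_n}W\Big[P\lambda(t)-\lambda(t-\Theta)-\sum_jw_j\frac{\lambda(t)\lambda(t-\Theta)}{\lambda(t-s_j)}\Big].\tag{6}$$

For constant $\lambda$, the bracket in (6) vanishes and $\mathcal C=\sum_n\int_{\Sigma_n}\lambda^ne^{-\lambda\Theta}>0$. The linearization of $\mathcal M$ thus multiplies $e^{zt}$ by $\mathcal C\chi(z)$, where $\chi$ is formed with this constant rate. The linearization of $\mathcal N$ multiplies it by $\mathcal C\chi(z)/z$, and

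$$\frac{\chi(z)}z=\Big\langle\int_0^\Theta\Big(1+\sum_{j:\,s_j<s}w_j\Big)e^{-zs}ds\Big\rangle.\tag{7}$$

Taking $z=0$ shows that $\mathcal N$ increases strictly with the constant $\lambda$. Integrating the stationary identity $f=\lambda c$ over $\phi$ gives

$$\mathcal N/\lambda=1-\int_0^1\min\{\Delta,1-\phi\}f\,d\phi.$$

Hence $\lambda/(1+\lambda\max\Delta)\le\mathcal N\le\lambda$. The equation $\mathcal N=m$ therefore has a unique solution $\lambda_0$, which is continuous in the parameters, also at $a=0$. Since $\int_{R^{-1}(1)}^1f=1-\mathcal C\le1$, the same identity gives

$$1-m\max\Delta\le m/\lambda_0\le1-(m-1)\min\Delta.\tag{8}$$

Now let $\Delta'>0$. To remove the neutral direction associated with the mass, consider

$$\mathcal M+\mathcal N=m,\qquad\text{that is,}\qquad\lambda=(\mathcal B+m-\mathcal N)/\mathcal C.\tag{9}$$

Along its solutions, $\mathcal N-m$ is a multiple of $e^{-t}$. The right-hand side of the second form is analytic in $\lambda\in L^\infty$ near $\lambda_0$. It depends on the past through finite measures of delays with no atom at $0$. Picard iteration in an exponentially weighted supremum norm therefore defines a local semiflow on histories in $L^\infty(-1,0)$, with analytic time-$t$ maps. The same iteration solves (1) and (2) on $0\le t\le1$ for initial densities near $\rho_0$, with $\|\lambda-\lambda_0\|_\infty\le C\|\rho(\cdot,0)-\rho_0\|_\infty$. From then on, (9) applies.

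The linearization of (9) has the form

$$x(t)=qx(t-1)+\int_0^1K(s)x(t-s)\,ds,\qquad q=\operatorname{Prob}(n=0)<1,$$

and its characteristic function is $(1+1/z)\chi(z)$. The kernel $K$ lies in $L^1$, and depends continuously on the parameters in $L^1$, because $\partial\Theta/\partial\phi_1=-\Delta'$ and $\partial s_j/\partial\phi_j=-R'$ do not vanish. Let $T(t)$ be the solution operator. Then $T(1)$ is norm continuous in the parameters, and $T(1)-qI$ is compact by the Arzelà-Ascoli theorem.

Spectral values of $T(1)$ of modulus greater than $q$ are thus isolated eigenvalues of finite multiplicity. Their generalized eigenspaces are finite-dimensional and invariant under $T(t)$, so they consist of exponential-polynomial solutions. These eigenvalues are therefore exactly the numbers $e^z$ of modulus greater than $q$ for which $(1+1/z)\chi(z)=0$.

If $\sigma<0$, the spectral radius of $T(1)$ is below one, and the non-linear time-one map is a local contraction in an equivalent norm. If $\sigma>0$, the strong unstable manifold of this map [17] provides a non-constant solution of (9) that tends to $\lambda_0$ as $t\to-\infty$. On it, $\mathcal N-m$ is bounded for $t\le0$ and hence zero. ∎

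Next we locate the zeros of $\chi$ near the imaginary axis. Write

$$\eta=\langle P-1\rangle,\qquad E(\omega)=\langle e^{-i\omega\Theta}\rangle,\qquad\nu(\omega)=\Big\langle\sum_jw_je^{-i\omega s_j}\Big\rangle.$$

We argue along sequences of parameters and pass to subsequences freely. This also yields the uniformity claimed in the theorems.

**Lemma.** *Suppose that $\eta\to0$, that $P-1=O(\eta)$ uniformly, and that $\langle\Theta\rangle$ stays away from $0$.*

*(a) If $\chi(z)=0$, $z\ne0$, $\operatorname{Re}z\ge-O(\eta)$ and $\omega=\operatorname{Im}z\ge0$, then $\omega>\pi$, $\operatorname{Re}z=O(\eta)$ and $1-E(\omega)=O(\eta)$.*

*(b) If $1-E(\omega)=O(\eta)$, then $\chi$ has exactly one zero in $|z-i\omega|<1$. It satisfies $\chi'(z)=\langle\Theta\rangle+O(\sqrt\eta)$ and*

$$z=i\omega+\frac{\eta-\nu(\omega)-(1-E(\omega))}{\langle\Theta\rangle}+o(\eta).\tag{10}$$

*Proof.* (a) The expression (7) is positive for real $z$. Its imaginary part is negative for $0<\omega\le\pi$, since $\Theta\le1$. Hence $\omega>\pi$. By (3), $\langle e^{-z\Theta}\rangle=1+O(\eta)$. For $x\ge0$, convexity gives $\langle e^{-x\Theta}\rangle\le1-(1-e^{-x})\langle\Theta\rangle$. Thus $\operatorname{Re}z=O(\eta)$, and the last claim follows.

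(b) We have $\langle|e^{-i\omega\Theta}-1|^2\rangle=O(\eta)$, so

$$\chi(i\omega+y)=1-\langle e^{-y\Theta}\rangle+O(\sqrt\eta)\qquad(|y|\le2).$$

For $|y|\le1$, the main term differs from $y\langle\Theta\rangle$ by at most $(e-2)|y|\langle\Theta\rangle$. By Rouché's theorem there is exactly one zero in $|y|<1$, and it is $O(\sqrt\eta)$. Cauchy's estimate gives $\chi'(i\omega+y)=\langle\Theta\rangle+O(\sqrt\eta)$ for $y=O(\sqrt\eta)$. Finally, $\chi(i\omega)=1-E-\eta+\nu+O(\eta^{3/2})$, which yields (10). ∎

Call a sequence of integer pairs $(k,p)$ with $k\ge1$ *resonant* if $kb-p=O(\sqrt a)$ and $ka=O(\sqrt a)$. Resonant pairs exist by Dirichlet's theorem. Consequently the maxima in (4) and (5) are $O(a)$ and are attained at resonant pairs. Define

$$\omega_{kp}=\frac{2\pi(k-p\langle n\rangle)}{\langle\Theta\rangle},\qquad\xi=\omega_{kp}\Theta-2\pi(k-pn).$$

Since $\Theta=1-nb-aG$, we have $k-pn=k\Theta+(kb-p)n+kaG$. This gives the exact identities

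$$\omega_{kp}=2\pi k+2\pi\frac{\langle(kb-p)n+kaG\rangle}{\langle\Theta\rangle},\qquad\xi=-2\pi\big[(kb-p)\tilde n+ka\tilde G\big].\tag{11}$$

In particular $\langle\xi\rangle=0$, and

$$1-E(\omega_{kp})=\tfrac12\langle\xi^2\rangle+O(\langle|\xi|^3\rangle).\tag{12}$$

For each of Theorems 1 and 2, two steps remain. The first is to evaluate (10) at $\omega_{kp}$ for resonant pairs, which bounds $\sigma$ from below. The second is to show that every $\omega>\pi$ with $1-E(\omega)=O(\eta)$ lies within $o(1)$ of $\omega_{kp}$ for a resonant pair. Part (a) and the uniqueness in part (b) then give the matching upper bound.

*Proof of Theorem 1.* Let $a\to0$ and let $b$ converge in $(0,1/m)$. Then $n$ is bounded, the law of the cycle converges in total variation, and $\eta=a\gamma+o(a)$. The Lemma applies.

For a resonant pair, (11) gives $\omega_{kp}=2\pi k+O(\sqrt a)$ and $\xi=O(\sqrt a)$. By (12) and the definition of $\tau$,

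$$1-E(\omega_{kp})=A|k\zeta-p|^2+o(a).$$

If $k\to\infty$, the Riemann-Lebesgue lemma gives $\nu(\omega_{kp})=o(a)$ and $\gamma_k-\gamma\to0$. If $k$ is constant, then $kb\to p$ and $e^{-i\omega_{kp}s_j}\to e^{2\pi ik\phi_j}$. In both cases $\eta-\operatorname{Re}\nu(\omega_{kp})=a\gamma_k+o(a)$. The real part of (10) is therefore the term $(k,p)$ of (4).

Conversely, let $\omega>\pi$ and $\langle1-\cos\omega\Theta\rangle=O(a)$. The atom $n=0$, on which $\Theta=1$, forces $\omega=2\pi k+O(\sqrt a)$ with $k\ge1$. On $\Sigma_1$ we have $\Theta=1-b-ag(\phi_1)$. There $g(\phi_1)$ has a density bounded below on an interval of fixed length. The contribution of $\Sigma_1$ is thus at least a constant times $\min\{1,\omega^2a^2\}$, so $\omega a=O(\sqrt a)$. The same contribution now forces $\operatorname{dist}(\omega(1-b),2\pi\mathbb Z)=O(\sqrt a)$. Hence $(k,p)$ is resonant for some $p$, and $\omega=\omega_{kp}+o(1)$. This proves (4).

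For the last assertion, it suffices to show that $\gamma_k=\gamma$ when $g'\equiv1$ and $kb\in\mathbb Z$. At $a=0$ and given $n$, the numbers $\phi_j-(j-1)b$ are uniform order statistics on $[0,1-nb]$. The function $\cos2\pi k\phi$ has period $b$ and mean zero on this interval. ∎

*Proof of the Corollary.* For $b=p/k$, the term $(k,p)$ in (4) is $a\gamma_k-O(a^2)$, which settles rational $b$. Put

$$\mu=\min_{(k,p)\ne(0,0)}\frac{|k\zeta-p|^2}{\operatorname{Im}\zeta}.$$

This is the squared length of a shortest non-zero vector in a planar lattice of covolume one. The Lagrange-Hermite bound and the determinant inequality give

$$\mu\le\frac2{\sqrt3},\qquad|k\zeta-p|\,|k'\zeta-p'|\ge|kp'-k'p|\operatorname{Im}\zeta.\tag{13}$$

For fixed irrational $b$, resonant pairs have $k\to\infty$, so (4) becomes

$$\sigma=\frac{a\gamma}{\langle\Theta\rangle}\Big[1-\frac\mu h+o(1)\Big].\tag{14}$$

This proves (i). Part (ii) follows from the inequality $|k\zeta-p|^2\ge2ak|kb-p|(|\tau|-|\operatorname{Re}\tau|)$.

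In (iii) there are pairs with $k|kb-p|\to0$. At $a=|kb-p|/k$ we then have $\mu\to0$, so $\sigma>0$. On the other hand, no fixed pair remains a minimizer as $a\downarrow0$. Two non-proportional pairs therefore tie for the minimum at arbitrarily small $a$. There $\mu\ge1>h$ by (13), so $\sigma<0$.

For (iv), the error in the bracket of (14) tends to zero almost everywhere in $J$, hence in measure. On a short subinterval $I$ we may freeze $h$ and $\tau$. This changes $\mu/h$ by a factor close to one, because $|k\zeta-p|\ge ka\operatorname{Im}\tau$. Let $y=a\operatorname{Im}\tau$ and $h'<1$. In the variable $\operatorname{Re}\zeta$, the set $\{\mu<h'\}$ consists of intervals of length $2\sqrt{h'y-k^2y^2}/k$, centred at the reduced fractions $p/k$ with $k^2y<h'$. They are disjoint by (13). The number of reduced fractions in $I$ with denominator at most $Q$ is asymptotic to $3|I|Q^2/\pi^2$. By partial summation, the total length tends to

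$$|I|\int_0^{\sqrt{h'/y}}\frac{6k}{\pi^2}\,\frac{2\sqrt{h'y-k^2y^2}}k\,dk=\frac{3h'}\pi|I|.$$

Let $h'$ tend to $h$ from both sides and refine the partition of $J$. ∎

*Proof of Theorem 2.* We first determine the law of a cycle, allowing also $a=0$. By (8), $\lambda_0/m\to1/\ell$. Put $r=1+a$ and $\Lambda_n=1-R^n(0)=1-b(r^n-1)/a$.

The waiting times $t_0,\dots,t_n$ of a cycle, counted backwards from its end, satisfy $\sum_ir^it_i=\Lambda_n$. Write $r^it_i=\Lambda_nD_i$, where the $D_i$ are the spacings of $n$ points $U_1,\dots,U_n\in[0,1]$. Lebesgue measure on $\Sigma_n$ becomes $\Lambda_n^nr^{-n(n+1)/2}\,dU/n!$. With

$$S(y)=\Lambda_n\int_0^yr^{-\#\{i:\,U_i<v\}}\,dv,$$

the $s_j$ are the numbers $S(U_j)$, up to order, and $\Theta=S(1)$. Let $V=\sum_j(\frac12-U_j)$. Since $n<1/b$ and $a=O(m^{-2})$, expansion in $a$ gives, uniformly,

$$\Theta=\Lambda_n(1-an/2-aV)+O(a^2m^2),\qquad Z:=G-n/2=\Lambda_nV+O(1).$$

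The density of $(n,U)$ is thus proportional to $e^{H(n)}\exp[\lambda_0a\Lambda_nV+O(1/m)]$, where

$$H(x)=x\log(\lambda_0\Lambda_x)-\log x!-\tfrac12x(x+1)\log r-\lambda_0\Lambda_x(1-ax/2).$$

The second factor is bounded above and below, and it tends to one in probability because $\lambda_0a=O(1/m)$. Dropping it changes the law by $o(1)$ in total variation. It also makes the $U_j$ independent and uniform given $n$.

The first term of $H$ is concave, $(\log x!)''\ge1/(x+1)$, and the last two terms have second derivatives $O(m^{-2})$. Hence $H''\le-C^{-1}/m$ wherever $x\ge0$ and $\Lambda_x>0$. If $x/m\to y\in(0,1/\beta)$, then

$$H'(x)\to\log\frac{1-\beta y}{\ell y}-\frac{\beta y}{1-\beta y}+\frac\beta\ell.$$

This limit changes sign at $y=1$, where $-mH''\to(1+\beta/\ell)^2=\ell^{-2}$. By Laplace's method, $n$ obeys a local limit theorem with mean $\sim m$, variance $\sim m\ell^2$ and uniform Gaussian tails. Consequently $(n-\langle n\rangle)/\sqrt m$ and $Z/\sqrt m$ converge, with all moments, to independent centred Gaussians of variances $\ell^2$ and $\ell^2/12$.

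Since $\Theta=1-(b+a/2)n-aZ$, we obtain $\langle\Theta\rangle\to\ell$ and

$$\langle\tilde n^2\rangle\sim m,\qquad\langle\tilde Z^2\rangle\sim m\ell^2/12,\qquad\langle\tilde n\tilde Z\rangle=o(m),\qquad\tilde G=\tilde n/2+\tilde Z.\tag{15}$$

At $a=0$, where $\gamma=\langle n\rangle$, this proves the stated limits of the constants. For $a>0$ we have $\eta\sim ma$, and the Lemma applies.

For a resonant pair, (11), (12) and (15) give

$$1-E(\omega_{kp})=2\pi^2m|k(b+\tau_\infty a)-p|^2+o(ma).$$

Given $n$ and the other $U_i$, the number $S(U_j)$ is a function of $U_j$ with derivative $\Lambda_n(1+O(1/m))$. Also $w_j=a(1+O(1/m))$. The measure $\eta^{-1}\langle\sum_jw_j\delta_{s_j}\rangle$ is therefore within $o(1)$ of the uniform law on $[0,\langle\Theta\rangle]$ in total variation. If $p=0$, then $\omega_{kp}\langle\Theta\rangle=2\pi k$. Otherwise $k\to\infty$ and $\omega_{kp}=2\pi k+O(1)$. In both cases $\nu(\omega_{kp})=o(\eta)$, and (10) yields the term $(k,p)$ of (5).

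Conversely, let $\omega>\pi$ and $1-E(\omega)=O(\eta)$. Write $\omega(b+a/2)=2\pi p+\theta$ with $|\theta|\le\pi$, and put $\psi=\omega a$. Then

$$\omega\Theta+2\pi pn=\omega-\theta n-\psi Z,\tag{16}$$

so $|\langle e^{i(\theta n+\psi Z)}\rangle|=1-O(\eta)$. We claim that $\sqrt m\,\theta$ and $\sqrt m\,\psi$ tend to zero. For this we may use the law with uniform $U_j$.

Given $n\sim m$, the variable $Z$ is an affine function of the uniform point $D$ of a simplex, and its variance is of order $m$. Its density is therefore log-concave, hence unimodal and $O(m^{-1/2})$. Its characteristic function is then $O(1/(\sqrt m\,\psi))$, so $\sqrt m\,\psi$ is bounded. The central limit theorem for $V$ and the local limit theorem for $n$ now give, uniformly in $|\theta|\le\pi$,

$$|\langle e^{i(\theta n+\psi Z)}\rangle|=\exp\left[-\tfrac12m\ell^2(\theta^2+\psi^2/12)\right]+o(1).$$

This proves the claim.

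Taylor expansion under the original law now shows that $m(\theta^2+\psi^2)=O(\eta)$, that is, $\theta,\psi=O(\sqrt a)$. The variable (16) has variance $O(\eta)$, so its mean is $2\pi k+O(\eta)$ for an integer $k$. The two sides of (16) give, respectively,

$$\omega=\omega_{kp}+O(\eta),\qquad\omega=2\pi k+O(m\sqrt a).$$

Multiplying the second relation by $a$ and by $b+a/2$ yields $ka=O(\sqrt a)$ and $kb-p=O(\sqrt a)$. Finally $k\ge1$: this follows from the first relation if $p=0$, and from $kb=p+o(1)$ if $p\ge1$. The pair is resonant. ∎

*Proof of Theorem 3.* We first reduce the theorem to the sign of one coefficient. By the Lemma, $i\omega_c$ is a simple zero when $a_0$ is small. For nearby parameters it continues to a zero $z$. By norm continuity of $T(1)$, we have $\sigma=\operatorname{Re}z$, and $T(t)$ decays at a uniform exponential rate on the spectral complement of the modes $e^{zt}$ and $e^{\bar zt}$.

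Write $\lambda(t)=\lambda_0L(\omega t)$, with $L$ in the Banach algebra of $2\pi$-periodic functions satisfying $\sum_j(1+j^2)|\hat L_j|<\infty$. On this algebra, $\mathcal M$ and $\mathcal N$ commute with translations and are analytic, with locally uniform bounds. They are jointly continuous in $L$, $\omega$ and the parameters.

We have to solve $\hat{\mathcal M}_j=0$ for $j\ne0$, and $\hat{\mathcal N}_0=m$. Up to the factor $\lambda_0\mathcal C$, the linear multipliers are $\chi(ij\omega)$ and $\chi'(0)$. They are bounded away from zero for $j\ne\pm1$, by hypothesis and because $\liminf_{|y|\to\infty}|\chi(iy)|\ge1-q$. Prescribe $\hat L_{\pm1}=\epsilon$ and solve for the other modes by contraction. There remains one complex equation,

$$\chi(i\omega)+\kappa\epsilon^2+O(\epsilon^3)=0,\tag{17}$$

whose terms are continuous in $\omega$ and the parameters. Suppose that

$$\kappa_*:=\operatorname{Re}\big(\kappa/\chi'(i\omega_c)\big)>0\tag{18}$$

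at the critical point. Then (17) reads $i\omega-z+(\kappa/\chi'+o(1))\epsilon^2=0$. For small $\sigma>0$, apply Brouwer's theorem in the variables $\epsilon^2/\sigma$ and $(\omega-\operatorname{Im}z)/\sigma$. It gives a solution with $\epsilon^2\sim\sigma/\kappa_*$.

The linearized period map of (9) along this solution is within $O(\epsilon)$ of $T(2\pi/\omega)$. It thus has exactly two multipliers near $1$, and the rest of its spectrum lies strictly inside the unit disc. One of the two is $1$, with eigenfunction $\dot\lambda$. To find the other, apply the same reduction to linearized solutions of the form $e^{yt}$ times a $2\pi/\omega$-periodic function. This gives a matrix, analytic in $y$, of the form

$$\begin{pmatrix}\chi(y+i\omega)+2\kappa\epsilon^2&\kappa\epsilon^2\\ \bar\kappa\epsilon^2&\chi(y-i\omega)+2\bar\kappa\epsilon^2\end{pmatrix}+O(\epsilon^3+\epsilon^2|y|).$$

The terms of order $\epsilon^2$ are the derivatives of the cubic term $\kappa\hat L_1^2\hat L_{-1}$ and its conjugate. Put $y=\epsilon^2Y$ and use (17). The determinant divided by $\epsilon^4$ then tends to $|\chi'|^2Y(Y+2\kappa_*)$. By Hurwitz's theorem there is an exponent $y\sim-2\sigma$, so the second multiplier lies inside the unit disc. The orbit is therefore a normally attracting curve of fixed points of the smooth period map, and it is orbitally exponentially stable.

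It remains to prove (18). Consider any sequence of critical points with $a\to0$ and $\omega=\omega_c\to\infty$. The proof of Theorem 1 provides a resonant pair with $\nu(\omega_{kp})=o(a)$. By (10) and (12), $\omega=\omega_{kp}+o(a)$. Redefining $\xi=\omega\Theta-2\pi(k-pn)$, we have

$$\xi=O(\sqrt a),\qquad\langle\xi\rangle=o(a),\qquad\langle\xi^2\rangle=2a\gamma+o(a).$$

Let $L=1+u'>0$, where $u$ is a fixed real trigonometric polynomial of mean zero. Put $x=\omega t$ and $\Pi=\prod_jL(x-\omega s_j)$, and let $\mathcal C_0$ be the stationary value of $\mathcal C$. In (6),

$$W=\lambda_0^ne^{-\lambda_0\Theta}\,\Pi\,\exp\{-\lambda_0[u(x)-u(x-\xi)]/\omega\}.$$

The last factor is $1+o(\sqrt a)$ and the bracket in (6) is $O(\sqrt a)$, so that factor may be dropped. Expanding $L(x-\xi)$ gives

$$\frac{\mathcal M}{\lambda_0\mathcal C_0}=\Big\langle\Pi\Big[\xi L'-\tfrac12\xi^2L''+(P-1)L-L^2\sum_j\frac{w_j}{L(x-\omega s_j)}\Big]\Big\rangle+o(a).$$

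In the terms of order $a$, after cancelling the denominators, the Riemann-Lebesgue lemma allows us to replace each factor $L(x-\omega s_j)$ by its mean $1$. These terms contribute $a\gamma(L-L^2-L'')+o(a)$.

For $\langle\Pi\xi\rangle$ we integrate in the variables $s_j$, extending $g$ smoothly where needed. Up to $O(a)$ in total variation, the measure on $\Sigma_n$ is a multiple of Lebesgue measure on the simplex $0<s_n<\dots<s_1<1-nb$. Moreover,

$$\partial\xi/\partial s_j=\omega ag'(\phi_j)+O(\omega a^2),$$

and the second derivatives of $\xi$ are $O(\omega a)$. The substitution

$$y_j=s_j+[u(x)-u(x-\omega s_j)]/\omega$$

has Jacobian $\Pi$. It preserves the ordering and fixes $0$. It moves the endpoint $1-nb$ by $O(\sqrt a/\omega)$, because $\omega(1-nb)$ is within $O(\sqrt a)$ of $2\pi\mathbb Z$. Hence $\langle\Pi\,\xi(y)\rangle=\langle\xi\rangle+o(a)=o(a)$. By Taylor's formula,

$$\xi(s)-\xi(y)=-a\sum_jg'(\phi_j)\,[u(x)-u(x-\omega s_j)]+o(a).$$

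Since $uL=u+uu'$ has mean zero, averaging gives $\langle\Pi\xi\rangle=-a\gamma u(x)+o(a)$. Altogether,

$$\frac{\mathcal M}{\lambda_0\mathcal C_0}=-a\gamma\,(u''+u+uu')'+o(a).\tag{19}$$

Averaging over the excitation times and the reset time likewise gives $\mathcal N=m+o(1)$.

These limits also hold for the Taylor coefficients with respect to $u$. Indeed, without the oscillating exponential, both expressions are polynomials of bounded degree in the coefficients of $u$. The exponential contributes $o(a)$ to $\mathcal M$ and $o(1)$ to $\mathcal N$, uniformly for bounded complex coefficients.

Now insert

$$L=1+2\epsilon\cos x+\epsilon^2(l_0+l_2e^{2ix}+\bar l_2e^{-2ix})+O(\epsilon^3).$$

The equation $\hat{\mathcal N}_0=m$ gives a real $l_0=o(1)$. The second harmonic of (19) gives $l_2=\frac23+o(1)$. The first harmonic of (19) then contributes $a\gamma/3+o(a)$ to $\kappa$.

The mean shift contributes $l_0\lambda_0\,\partial_{\lambda_0}\chi(i\omega)$. This derivative is the covariance of the bounded variable $n/\lambda_0-\Theta$ with the integrand of (3), whose real part is $O(a)$ and whose imaginary part is $O(\sqrt a)$. Therefore $\operatorname{Re}\kappa=a\gamma/3+o(a)$ and $\operatorname{Im}\kappa=o(\sqrt a)$. Since $\chi'(i\omega_c)=\langle\Theta\rangle+O(\sqrt a)$,

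$$\kappa_*=\frac{a\gamma}{3\langle\Theta\rangle}+o(a)>0.$$

This proves (18) for small $a_0$ and large $\omega_0$.

Finally, let $b$ be irrational, $h<1$, and $a\downarrow0$ with $\sigma=0$. The supremum in (3) is attained, because $T(1)-qI$ is compact. Every zero of $\chi$ on the positive imaginary axis belongs to a resonant pair with $k\to\infty$ and $|k\zeta-p|^2=(h+o(1))\operatorname{Im}\zeta$. By (14), $\mu=h+o(1)$, so this pair is coprime. By (13) and $h<1$, there is only one such pair, and by the Lemma it carries only one zero. ∎
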